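# A NEARLY LINEAR DEGREE BOUND IN THE POSITIVSTELLENSATZ FOR CONVEX POLYNOMIAL OPTIMIZATION PROBLEMS OF FIXED DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The order at which the Lasserre hierarchy solves a convex polynomial optimization problem cannot be bounded independently of the coefficients, and may be infinite. [E. de Klerk and M. Laurent, *SIAM J. Optim.* **21**, 824–832, 2011.] We show that this obstruction disappears when lower bounds are certified by refutation. For fixed $d$, every infeasible system of non-strict inequalities given by convex polynomials of degree at most $d$ on $\mathbb R^n$ has a sum of squares refutation of degree $O(n\log n)$, and of degree $O(n)$ if $d\le4$. The bound depends neither on the coefficients nor on the number of inequalities. Hence the refutation form of the hierarchy is exact at this order for all such convex problems, without any compactness, Slater or Hessian condition. The same bounds hold in Hilbert's 17th problem for convex polynomials. We also construct strongly convex quartics that require degree $\Omega(n)$. Thus the dependence on $n$ is optimal for $d=4$, and optimal up to a logarithmic factor for each larger $d$.

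**Key words.** convex polynomial optimization, Positivstellensatz, Hilbert's 17th problem, degree bounds, semidefinite programming.

**AMS subject classifications.** 90C22, 90C25, 14P10, 90C60

**1. Polynomial optimization and sum of squares refutations.** Let $p_0,\dots,p_m\in\mathbb R[x]=\mathbb R[x_1,\dots,x_n]$ have degree at most $d$, and put

$$p_{\min}=\inf_{x\in\mathbb R^n}\{p_0(x): p_i(x)\ge0\ (i=1,\dots,m)\}.\tag{1.1}$$

The values $\pm\infty$ are allowed. We write $\Sigma^2$ for the cone of sums of squares of real polynomials, in whichever variables are under discussion, and

$$\mathcal M_t(p_1,\dots,p_m)=\Big\{\sigma_0+\sum_{i=1}^m\sigma_ip_i\ \Big|\ \sigma_i\in\Sigma^2,\ \deg\sigma_0\le2t,\ \deg(\sigma_ip_i)\le2t\Big\}.$$

Lasserre's bound [17] of order $t$ is

$$\rho_t=\sup\{\lambda\mid p_0-\lambda\in\mathcal M_t(p_1,\dots,p_m)\}.\tag{1.2}$$

An identity showing that $-1\in\mathcal M_t(p_1,\dots,p_m)$ is called a *refutation* of degree $2t$ of the system $p_1\ge0,\dots,p_m\ge0$; see [12, 21]. Refuting the constraints together with $p_0\le\lambda$ gives a second standard bound,

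$$\hat\rho_t=\sup\{\lambda\mid-1\in\mathcal M_t(\lambda-p_0,p_1,\dots,p_m)\}.\tag{1.3}$$

For each $\lambda$ the condition in (1.3) is a semidefinite feasibility problem, and it is preserved when $\lambda$ decreases. Adding $\lambda-p_0$ to a certificate for $p_0-\mu$, where $\lambda<\mu$, shows that $\rho_t\le\hat\rho_t$. Clearly $\hat\rho_t\le p_{\min}$.

**1.1. Convex problems.** Our only hypothesis is the following.

ASSUMPTION 1. *Each of $p_0,-p_1,\dots,-p_m$ is convex on $\mathbb R^n$.*

Improving on Lasserre [18], De Klerk and Laurent [16] proved that (1.2) converges finitely under three further conditions: there is a Slater point, the quadratic module is Archimedean, and the Hessian of $p_0$ is positive definite at the minimizer. Using Blekherman's convex forms that are not sums of squares [5], they showed that the last condition cannot be dropped. They also showed that, even when it holds, the order of convergence is not bounded by any function of the input size in the real number model.

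Later work treats noncompact convex problems by adding a fixed sublevel constraint [14], and studies sum of squares multipliers for the Hessians of convex forms [1]. Optimal convergence rates for general problems were announced in [7], with constants that depend on the data. None of these results bounds the order of exactness uniformly. The uniform bound of Lombardi, Perrucci and Roy [20], which applies to arbitrary systems, is a tower of five exponentials.

We determine, for fixed $d$ and up to a logarithmic factor, the degree that convex problems need. Put

$$t(n,d)=\begin{cases}\lceil C_d\,n\rceil&\text{if }d\le4,\\ \lceil C_d\,n\log(2n)\rceil&\text{if }d>4,\end{cases}\tag{1.4}$$

where $C_d$ is a sufficiently large constant that depends only on $d$. We do not estimate $C_d$. Our results are as follows.

1. Every infeasible system $p_1\ge0,\dots,p_m\ge0$ of concave polynomials of degree at most $d$ has a refutation of degree $2t(n,d)$ (Theorem 4.4).
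2. Under Assumption 1, $\hat\rho_t=p_{\min}$ for all $t\ge t(n,d)$ (Corollary 4.5).
3. A nonnegative convex polynomial of degree at most $d$ becomes a sum of squares on multiplication by a nonzero sum of squares of degree at most $2t(n,d)$ (Corollary 4.6).
4. In all three statements, degree $\Omega(n)$ is necessary already for $d=4$ (Theorem 5.2).

The main difficulty is that the sublevel sets of an inhomogeneous convex polynomial change shape with the level, and a certificate of bounded degree must handle all levels at once. We show that, up to constants independent of $n$, these sets are the preimages of a single convex body under a polynomial family of linear maps (Section 3). We then construct a certificate that is polynomial in the parameter of this family, and eliminate the parameter (Section 4).

We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Unless stated otherwise, constants depend only on $d$ and may change from line to line. The Euclidean norm is $\|\cdot\|$. We may and do assume $d\ge4$.

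**2. Convex systems and the Farkas lemma.** As in [16, 18], the first step is to combine the constraints into one polynomial. The next result allows us to do so without a constraint qualification.

THEOREM 2.1 (Belousov; see [4]). *Under Assumption 1, the infimum in (1.1) is attained whenever it is finite.*

LEMMA 2.2. *Let $p_1,\dots,p_m$ be concave polynomials such that the system $p_1\ge0,\dots,p_m\ge0$ has no solution. Then, for some $\bar y\in\mathbb R^m_+$, the convex polynomial $f=-\sum_i\bar y_ip_i$ attains a positive minimum on $\mathbb R^n$.*

*Proof.* Minimize $\lambda$ over all $(x,\lambda)$ with $p_i(x)+\lambda\ge0$ for every $i$. All feasible $\lambda$ are positive, so the optimal value $\lambda^*$ is positive by Theorem 2.1. This auxiliary problem is strictly feasible. The convex Farkas lemma [16, Theorem 2.1] therefore gives $\bar y\ge0$ with

$$\lambda-\lambda^*-\sum_i\bar y_i(p_i(x)+\lambda)\ge0\quad\text{for all }(x,\lambda).$$

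Setting $\lambda=0$ gives $f\ge\lambda^*$, and $f$ attains its infimum by Theorem 2.1. $\square$

**3. Convex polynomials and norms.** For a polynomial $H$, we denote by $H_j$ its homogeneous part of degree $j$, and by $H_j[z_1,\dots,z_j]$ the associated symmetric multilinear form. We will use the following standard estimate several times.

LEMMA 3.1. *Let $\omega$ be a seminorm, and let $H$ be a polynomial of degree at most $e$ with $|H|\le B$ on $\{\omega\le1\}$. Then*

$$|H_j[z_1,\dots,z_j]|\le CB\,\omega(z_1)\cdots\omega(z_j),$$

*where $C$ depends only on $e$.*

*Proof.* By scaling, it suffices to prove the bound $CB$ when $j\geq1$ and all $\omega(z_i)\le1$. The polynomial $\lambda\mapsto H(\frac1j\sum_i\lambda_iz_i)$ is then bounded by $B$ on $[0,1]^j$. By equivalence of norms, its coefficients are at most $CB$. The coefficient of $\lambda_1\cdots\lambda_j$ is $j!\,j^{-j}H_j[z_1,\dots,z_j]$. $\square$

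**3.1. The general convex case.** Let $q$ be a convex polynomial of degree at most $d$ with

$$q(0)=0,\qquad q(x)>0\quad(x\ne0).\tag{3.1}$$

Then $q=q_2+\dots+q_d$. Since $0\le q(\lambda x)\le q(x)$ for $\lambda\in[0,1]$, equivalence of norms on univariate polynomials gives

$$\sum_k|q_k(x)|\lesssim q(x).\tag{3.2}$$

For $s>0$ put

$$\Phi_s(x)=\max_{2\le k\le d}\big(|q_k(x)|/s\big)^{1/k}.$$

THEOREM 3.2. *There are seminorms $\nu_2,\dots,\nu_d$ on $\mathbb R^n$ such that*

$$\Phi_s(x)\asymp\max_{2\le k\le d}s^{-1/k}\nu_k(x)\quad\text{for all }x\in\mathbb R^n,\ s>0.\tag{3.3}$$

Taking $s=q(x)$ gives $q\asymp\sum_k\nu_k^k$. The theorem may be compared with Schulz's local normal form for convex functions of finite type [24], and with the quadratic minorants of Slot, Steurer and Wiedmer [25]. For us it is essential that (3.3) is global and two-sided, with constants independent of $n$ and $q$.

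*Proof.* Let $\|\cdot\|_s$ be the norm with unit ball $\{x: q(x)\le s,\ q(-x)\le s\}$. On this ball $\Phi_s\lesssim1$ by (3.2), and the ball contains $\{\Phi_s\le1/2\}$. Hence $\|\cdot\|_s\asymp\Phi_s$.

Fix $k$ and put

$$[x]_s=s^{1/k}\|x\|_s,\qquad\phi_{j,s}(x)=s^{1/k-1/j}|q_j(x)|^{1/j},$$

so that $[x]_s\asymp\max_j\phi_{j,s}(x)$. Define

$$\nu_k(x)=\inf\Big\{\sum_i[z_i]_{s_i}\ \Big|\ x=\sum_iz_i,\ s_i>0\Big\},$$

where the sums are finite. This is a seminorm and $\nu_k\le[\cdot]_s$ for every $s$, which proves the inequality $\gtrsim$ in (3.3). The converse takes three steps.

*Step 1.* Let $z=\sum_iz_i$ with $\sum_i[z_i]_{s_i}\le\lambda$, and let $L\ge1$. We claim that

$$\begin{aligned}[z]_s&\lesssim\lambda+L^{-1/d^2}[z]_{Ls}&&\text{if all }s_i\le s,\\ [z]_s&\lesssim\lambda+L^{-1/d^2}[z]_{s/L}&&\text{if all }s_i\ge s.\end{aligned}\tag{3.4}$$

For the first inequality put $A_s=\max_{j\le k}\phi_{j,s}$ and $B_s=\max_{j>k}\phi_{j,s}$, an empty maximum being $0$. Consider

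$$G_s=\max(A_s,B_s)-\max(A_s/2,B_s)=\max\big(0,\min(A_s/2,\,A_s-B_s)\big).$$

As a function of $s$, $A_s$ is nonincreasing and $B_s$ is nondecreasing. Thus $G_s$ is nonincreasing in $s$.

Let $\Psi$ be either $\max(A_s,B_s)$ or $\max(A_s/2,B_s)$. Then $\Psi=\max_jw_j\phi_{j,s}$ with $w_j\in\{1/2,1\}$, and $\Psi\asymp[\cdot]_s$. Lemma 3.1 gives $s^{j/k-1}|q_j[x_1,\dots,x_j]|\lesssim\prod_i[x_i]_s$, and therefore

$$\big(w_j\phi_{j,s}(x+y)\big)^j\le\Psi(x)^j+C\sum_{i=1}^j\Psi(x)^{j-i}[y]_s^i\le\big(\Psi(x)+C[y]_s\big)^j.$$

So $\Psi$, and hence $G_s$, is $C$-Lipschitz for the norm $[\cdot]_s$.

Number the terms so that $s_1\le s_2\le\cdots$, and put $y_i=z_1+\dots+z_i$. Then $G_{s_1}(y_1)\le C[z_1]_{s_1}$, and for $i>1$

$$G_{s_i}(y_i)\le G_{s_i}(y_{i-1})+C[z_i]_{s_i}\le G_{s_{i-1}}(y_{i-1})+C[z_i]_{s_i}.$$

It follows that $G_s(z)\lesssim\lambda$. The first inequality in (3.4) now results from

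$$\max(A_s,B_s)\le2G_s+2B_s,\qquad B_s\le L^{-1/d^2}B_{Ls}.$$

The second is proved in the same way, with $A_s=\max_{j\ge k}\phi_{j,s}$, $B_s=\max_{j<k}\phi_{j,s}$, and the $s_i$ in decreasing order.

*Step 2.* Let $\eta=CL^{-1/d^2}$, where $C$ is the constant in (3.4), and suppose that $\eta\le1/2$. We claim that

$$[x]_s\le C_L\,\nu_k(x)+2\eta\big([x]_{s/L}+[x]_{Ls}\big),\tag{3.5}$$

where $C_L$ depends only on $L$ and $d$.

Take any decomposition $x=\sum_iz_i$, and let $\lambda=\sum_i[z_i]_{s_i}$. Write $x=z^-+z^0+z^+$, where $z^-$ collects the terms with $s_i\le s/L$ and $z^+$ those with $s_i\ge Ls$. The norms $[\cdot]_{s'}$ with $s'\in[s/L,Ls]$ agree up to a factor $C_L$, so $[z^0]_{s'}\le C_L\lambda$ for all these $s'$.

Put $a=[z^-]_{Ls}$ and $b=[z^+]_{s/L}$. By (3.4), used with the ratios $L$ and $L^2$,

$$[z^-]_{s/L},\ [z^-]_s\le C\lambda+\eta a,\qquad[z^+]_s,\ [z^+]_{Ls}\le C\lambda+\eta b.$$

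The triangle inequality gives

$$a\le[x]_{Ls}+C_L\lambda+\eta b,\qquad b\le[x]_{s/L}+C_L\lambda+\eta a.$$

Hence $a+b\le2([x]_{s/L}+[x]_{Ls})+C_L\lambda$. Since $[x]_s\le C_L\lambda+\eta(a+b)$, this proves (3.5).

*Step 3.* Fix $x\ne0$. Suppose that the index $k$ attains the maximum in $\Phi_{s'}(x)$ for all $s'\in[s/L,Ls]$. Then the three numbers $[x]_{s/L}$, $[x]_s$, $[x]_{Ls}$ are all $\asymp|q_k(x)|^{1/k}$, with constants independent of $L$. If we fix $L=L(d)$ large enough, (3.5) gives $|q_k(x)|^{1/k}\lesssim\nu_k(x)$.

Now let $s$ be arbitrary. The function $\log\Phi_{s'}(x)$ is a maximum of fewer than $d$ affine functions of $\log s'$, so each index attains the maximum on an interval. Some index $k$ therefore attains it throughout an interval $[s'/L,Ls']\subseteq[s,L^{2d}s]$. For this index,

$$\Phi_s(x)\le L^d\,\Phi_{s'}(x)\lesssim(s')^{-1/k}\nu_k(x)\le s^{-1/k}\nu_k(x).\qquad\square$$

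**3.2. The quartic case.** For $d=4$ the seminorms can be given explicitly.

LEMMA 3.3. *If $d=4$, then (3.3) holds with $\nu_2=q_2^{1/2}$, $\nu_3=0$ and $\nu_4=q_4^{1/4}$.*

*Proof.* The forms $q_2=\lim_{\lambda\to0}\lambda^{-2}q(\lambda x)$ and $q_4=\lim_{\lambda\to\infty}\lambda^{-4}q(\lambda x)$ are convex and nonnegative, so $\nu_2$ and $\nu_4$ are seminorms. As $q_2+\lambda q_3+\lambda^2q_4\ge0$ for all $\lambda$, we have $q_3^2\le4q_2q_4$. Thus $|q_3|/s\le2(s^{-1/2}\nu_2)(s^{-1/4}\nu_4)^2$, and (3.3) follows. $\square$

**3.3. Coordinates for a norm.** Let $\nu$ be a norm on $\mathbb R^N$ with dual norm $\nu^*$. Let $g$ be a standard Gaussian vector, and $g_V$ a centered Gaussian vector with covariance $V$. We recall four classical facts, for which we refer to [2].

- (G1) If $V\preceq V'$, then $\mathbb E\,\varphi(g_V)\le\mathbb E\,\varphi(g_{V'})$ for every convex $\varphi$.
- (G2) If $\nu\le b\|\cdot\|$, then $\mathbb P(\nu(g)>\mathbb E\nu(g)+\lambda b)\le\exp(-\lambda^2/2)$ for $\lambda\ge0$.
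- (G3) (John.) In suitable coordinates, $\|z\|\le\nu(z)\le\sqrt N\|z\|$ and $I=\sum_ic_iv_iv_i^T$, where $c_i>0$, $\sum_ic_i=N$ and $\nu(v_i)=1$.
- (G4) (Figiel, Tomczak-Jaegermann, Pisier.) There is $V\succ0$ with $\mathbb E\nu(g_V)\cdot\mathbb E\nu^*(g_{V^{-1}})\le CN\log(3N)$, where $C$ is absolute.

From (G1) and (G2) one obtains

$$\nu(z)\le2\|z\|\,\mathbb E\nu(g),\qquad\mathbb E\,\nu(g)^j\le C_j\,(\mathbb E\nu(g))^j.\tag{3.6}$$

Define $\beta(\nu)=N$ if $\nu^4$ is a polynomial, and $\beta(\nu)=N\log(3N)$ otherwise. In both cases $N\le\beta(\nu)\le2N^2$.

LEMMA 3.4. *There is an absolute constant $C_0\ge1$ such that every norm $\nu$ on $\mathbb R^N$ satisfies, after a linear change of coordinates,*

$$\mathbb E\nu(g)\le1,\qquad\nu^*\le C_0\beta(\nu)\|\cdot\|,\qquad\mathbb P\big(\nu^*(g)>C_0A\beta(\nu)\big)\le(3N)^{-A}\quad(A\ge1).$$

*Proof.* Start from the coordinates of (G3), in which $\nu^*\le\|\cdot\|$.

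Suppose that $H=\nu^4$ is a polynomial. By Wick's formula and Lemma 3.1,

$$\mathbb EH(g)=3\sum_{i,j}c_ic_jH_4[v_i,v_i,v_j,v_j]\le CN^2.$$

After a dilation we get $\mathbb E\nu(g)\le1$ and $\nu^*\le C\sqrt N\|\cdot\|$, and hence $\mathbb E\nu^*(g)\le CN$.

In the other case, scale the matrix $V$ of (G4) so that $\mathbb E\nu(g_V)=1/2$, and put $W=V+(2N)^{-2}I$. Since $\mathbb E\nu(g)\le N$, we have $\mathbb E\nu(g_W)\le1$. Replace $\nu(z)$ by $\nu(W^{1/2}z)$. As $W^{-1}\preceq V^{-1}$ and $W^{-1}\preceq4N^2I$, the new dual norm satisfies $\mathbb E\nu^*(g)\le CN\log(3N)$ and $\nu^*\le2N\|\cdot\|$.

In both cases the tail bound follows by applying (G2) to $\nu^*$, with $\lambda^2=2A\log(3N)$. $\square$

**4. Refutations of nearly linear degree.**

**4.1. A sum of squares kernel.** We will approximate Gaussian smoothing by an integral operator whose kernel is a sum of squares. The idea of inverting such an operator goes back to Reznick [22]; see also [9]. Absorbing errors in high even powers is the idea behind the perturbation theorems in [19, 15]. Barvinok [3] used sums of such powers to approximate norms.

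Let $\nu$ be a norm on $\mathbb R^N$, and let $\mathcal A$ be a finite set of linear forms whose convex hull contains $\{\nu^*\le1\}$. Put

$$S_j(z)=\sum_{\ell\in\mathcal A}\ell(z)^j,\qquad U_R=1+4^{-R}S_{2R}.$$

LEMMA 4.1. *Let $e\in\mathbb N$ and $\epsilon\in(0,1)$. There are coordinates in which $\mathbb E\nu(g)\le\epsilon$ and the following holds. For every $\delta>0$ and every integer $R\ge C(e,\epsilon,\delta)\,\beta(\nu)$, there are sums of squares $\kappa_v(z)$ of degree at most $2R$, whose coefficients are Schwartz functions of $v\in\mathbb R^N$, such that the polynomials*

$$\mathcal E_\gamma(z)=\int v^\gamma\kappa_v(z)\,dv-\mathbb E(z+g)^\gamma\qquad(|\gamma|\le e)$$

*satisfy $\delta(N+1)^{-e}\,U_R\pm\mathcal E_\gamma\in\Sigma^2$.*

*Proof.* Here constants depend only on $e$ and $\epsilon$. Let $A\ge2e$ be a number to be chosen, and put $r=C_0A\beta(\nu)/\epsilon$. Dilating the coordinates of Lemma 3.4, we get

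$$\mathbb E\nu(g)\le\epsilon,\qquad\nu^*\le r\|\cdot\|,\qquad\mathbb P(\nu^*(g)>r)\le(3N)^{-A}.$$

Let $\chi_0(\xi)=(2/\pi)^{N/4}\exp(-\|\xi\|^2)$. Then $\chi_0^2$ is the density of $g/2$. For the unitary Fourier transform, $|\widehat{\chi_0}|^2$ is the density of $g$.

Fix a smooth probability density $\varphi$ supported in $[-1,1]$. Let $\vartheta$ be the convolution of the indicator function of $\{\nu^*\le2r\}$ with $\prod_i\sqrt N\varphi(\sqrt N\xi_i)$. The latter function is supported in the Euclidean unit ball. Hence $\vartheta=1$ on $\{\nu^*\le r\}$ and $\vartheta=0$ outside $\{\nu^*\le3r\}$. Moreover $|\partial^\alpha\vartheta|\le CN^{e/2}$ for $|\alpha|\le e$.

Put $\chi=\vartheta\chi_0$. For $|\alpha|\le e$, the quotient $\partial^\alpha\chi_0/\chi_0$ is a polynomial in at most $e$ variables, of bounded degree and with bounded coefficients. The Leibniz rule and the Cauchy–Schwarz inequality therefore give

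$$\|\partial^\alpha\chi_0\|_{L^2}\le C,\qquad\|\partial^\alpha(\chi-\chi_0)\|_{L^2}\le C\theta,\qquad\theta:=N^{e/2}(3N)^{-A/4}\le1.\tag{4.1}$$

Let $E_R$ be the Taylor polynomial of degree $R$ of the exponential function, and define

$$\psi_z(\xi)=\chi(\xi)\,E_R(\mathrm i\,\xi^Tz),\qquad\kappa_v(z)=|\widehat{\psi_z}(v)|^2.$$

Each $\kappa_v$ is a sum of two squares of polynomials of degree at most $R$, with Schwartz coefficients. By Plancherel's theorem,

$$\int v^\gamma\kappa_v(z)\,dv=\sum_{\alpha\le\gamma}\binom\gamma\alpha z^\alpha\int\chi\cdot\big((-\mathrm i\partial)^{\gamma-\alpha}\chi\big)\,E_R(-\mathrm i\xi^Tz)\,E_{R-|\alpha|}(\mathrm i\xi^Tz)\,d\xi,$$

$$\mathbb E(z+g)^\gamma=\sum_{\alpha\le\gamma}\binom\gamma\alpha z^\alpha\int\chi_0\cdot(-\mathrm i\partial)^{\gamma-\alpha}\chi_0\,d\xi.$$

Furthermore,

$$E_R(-\mathrm iy)E_{R-|\alpha|}(\mathrm iy)=1+\sum_{a=R-|\alpha|+1}^{2R-|\alpha|}c_ay^a,\qquad|c_a|\le2^a/a!.$$

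By (4.1), $\mathcal E_\gamma$ is thus a sum of two kinds of terms:

- monomials $z^\alpha$, $\alpha\le\gamma$, with coefficients of modulus at most $C\theta$;
- integrals of $z^\alpha(\xi^Tz)^a$, where $\alpha\le\gamma$ and $R-e<a\le2R-|\alpha|$, against measures on $\{\nu^*\le3r\}$ of total variation at most $C2^a/a!$.

Let $\mathcal B$ be the convex hull of all products of at most $2R$ forms from $\frac12\mathcal A$ and their negatives, including $\pm1$. The forms $z_i/r$ and, for $\nu^*(\xi)\le3r$, the forms $\xi^Tz/(3r)$ lie in the convex hull of $\mathcal A$. Hence $z^\alpha(\xi^Tz)^a\in(2r)^{|\alpha|}(6r)^a\mathcal B$. Taking real parts, we obtain $\mathcal E_\gamma\in\eta\mathcal B$ with

$$\eta=Cr^e\Big(\theta+\sum_{a>R-e}\frac{(12r)^a}{a!}\Big).$$

If $R\ge66r+e$, the $a$-th summand is at most $2^{-a}$. As $r\ge AN$, the sum is then at most $(3N)^{-A}$. Therefore

$$\eta\le C(AN^2)^eN^{e/2}(3N)^{-A/4}.$$

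For $A$ large in terms of $e,\epsilon,\delta$, this is at most $\delta(N+1)^{-e}$ for every $N$.

It remains to check that $U_R\pm b\in\Sigma^2$ for all $b\in\mathcal B$. By a theorem of Hurwitz [13], both forms $\frac1{2R}\sum_{i=1}^{2R}y_i^{2R}\pm y_1\cdots y_{2R}$ are sums of squares. Substitute elements of $\frac12\mathcal A\cup\{1\}$ for the $y_i$, and note that $U_R-y_i^{2R}\in\Sigma^2$ for each of them. $\square$

**4.2. Families of forms that are comparable to a norm.** The kernel above depends only on $\nu$ and the chosen constants. We can therefore use one kernel for a whole family of subspaces of $\mathbb R^N$. This is what keeps the degree in the parameter small in the next result.

PROPOSITION 4.2. *Let $e\ge2$ be even, $w\in\mathbb N$ and $K\ge1$. Let $\nu$ be a norm on $\mathbb R^N$, and $\ell_*$ a linear form with $\nu^*(\ell_*)\le1$. Let $J=J(u)$ be a matrix with $N$ rows, whose entries are polynomials of degree at most $w$ in one variable $u$, and which is injective for real $u\ne0$. Let $F(u,y)$ be a polynomial of degree at most $w$ in $u$ and homogeneous of degree $e$ in $y$, with*

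$$K^{-1}\nu(Jy)^e\le F(u,y)\le K\nu(Jy)^e\quad\text{for all }y\text{ and all }u\ne0.$$

*Then there are integers $j,R\ge0$ and sums of squares $\sigma,\sigma'\in\mathbb R[u,y]$ such that*

$$\sigma F=u^{2j}\,\ell_*(Jy)^{2R}+\sigma',$$

*where $j$, $R$, $\deg\sigma$ and $\deg\sigma'$ are at most $C(e,w,K)\,\beta(\nu)$.*

*Proof.* Here constants depend only on $e,w,K$. The ball $\{\nu^*\le1\}$ has a $\frac12$-net with at most $5^N$ elements, and the convex hull of such a net contains $\{\nu^*\le\frac12\}$. Let $\mathcal A$ consist of $\ell_*$ and the doubles of the elements of the net. We use the coordinates of Lemma 4.1, with $\epsilon$ to be chosen. For $u\ne0$ put

$$P=(J^TJ)^{-1}J^T,\qquad\Pi=JP,\qquad\omega(z)=\nu(\Pi z).$$

Thus $\Pi$ is the orthogonal projection onto the range of $J$.

Fix $\ell\in\mathcal A$. We have $F(u,Pz)\asymp\omega(z)^e$, and $(\ell(\Pi z)-1)^2\ge1/4$ when $\omega(z)\le1/4$. So there are constants $c,C>0$, independent of $\epsilon$, such that

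$$h(u,z):=F(u,Pz)+(\ell(\Pi z)-1)^2-2c$$

satisfies

$$c\,(1+\omega(z)^e)\le h(u,z)\le C\,(1+\omega(z)^e).$$

Define

$$h^\flat(u,z)=\mathbb E\,h(u,z+\mathrm ig)=\sum_{|\gamma|\le e}b_\gamma(u)z^\gamma.$$

This is a real polynomial in $z$. It satisfies $\mathbb E\,h^\flat(u,z+g)=h(u,z)$, because $\mathbb E(g+\mathrm ig')^\alpha=0$ for $\alpha\ne0$ and an independent copy $g'$ of $g$.

By (G1) and (3.6), $\mathbb E\,\omega(g)^i\le\mathbb E\,\nu(g)^i\le C\epsilon$ for $1\le i\le e$. Expanding $h(u,z+\mathrm ig)$ and applying Lemma 3.1 with the seminorm $\omega$, we find

$$|h^\flat-h|\le C\epsilon\,(1+\omega^e).$$

Fix $\epsilon$ so small that $h^\flat\ge0$. By (3.6) we have $\omega(z)\le2\|z\|$, so $h^\flat\le C$ on the Euclidean unit ball. Lemma 3.1 now yields a constant $C_1$ with $|b_\gamma(u)|\le C_1$ for all $\gamma$ and all $u\ne0$.

Apply Lemma 4.1 with $\delta=c/C_1$. Choose an admissible $R\le C\beta(\nu)$ that also satisfies $2R>e$ and $4^R\ge2|\mathcal A|$. Then

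$$h=\int h^\flat(u,v)\kappa_v(z)\,dv-\sum_\gamma b_\gamma\mathcal E_\gamma.\tag{4.2}$$

With $\eta=\delta(N+1)^{-e}$ we also have

$$C_1\eta\,U_R-b_\gamma\mathcal E_\gamma=\tfrac12(C_1+b_\gamma)(\eta U_R-\mathcal E_\gamma)+\tfrac12(C_1-b_\gamma)(\eta U_R+\mathcal E_\gamma).\tag{4.3}$$

Let $\Delta(u)=\det(J^TJ)^e$. The functions $\Delta\cdot(C_1\pm b_\gamma)$ and, for each $v$, $\Delta\cdot h^\flat(\cdot,v)$ are nonnegative polynomials in the single variable $u$, of degree at most $CN$. Hence they are sums of squares. The cone of sums of squares of bounded degree is closed, so $\Delta$ times the integral in (4.2) is a sum of squares in $(u,z)$. There are at most $(N+1)^e$ indices $\gamma$, so (4.2) and (4.3) give

$$\Delta\cdot(h+c\,U_R)\in\Sigma^2.$$

The polynomials being squared have degree at most $R$ in $z$. Substitute $z=Jy/\ell(Jy)$ and multiply by $\ell(Jy)^{2R}$. Then $Pz=y/\ell(Jy)$ and $\ell(\Pi z)=1$, and we obtain

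$$\Delta\cdot\Big(\ell(Jy)^{2R-e}F-c\,\ell(Jy)^{2R}+c\,4^{-R}S_{2R}(Jy)\Big)\in\Sigma^2.$$

This also holds, trivially, if $\ell(Jy)$ is the zero polynomial. Summing over $\ell\in\mathcal A$ gives

$$\Delta\,S_{2R-e}(Jy)\,F-\tfrac c2\,\Delta\,S_{2R}(Jy)\in\Sigma^2.$$

Finally, $\Delta>0$ for $u\ne0$. Hence $\Delta=u^{2j}\Delta_0$, where the polynomial $\Delta_0$ has a positive minimum $c'$ on $\mathbb R$. It follows that $\Delta S_{2R}(Jy)-c'u^{2j}\ell_*(Jy)^{2R}\in\Sigma^2$. We may therefore take $\sigma=\frac2{cc'}\Delta\,S_{2R-e}(Jy)$, which has degree at most $C\beta(\nu)$. $\square$

**4.3. Eliminating a root.** The next lemma is a transfer rule of the kind called weak existence in [20]. Since we do not track constants, it has a short proof.

LEMMA 4.3. *Let $f\in\mathbb R[x]$ and $T\in\Sigma^2\cap\mathbb R[x]$ have degree at most $2d$, and let $a,r\ge1$ be integers. Suppose that*

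$$-1\equiv\sigma_0-f\sigma_1\pmod{\tau^a-T}$$

*for sums of squares $\sigma_0,\sigma_1\in\mathbb R[x,\tau]$ of degree at most $r$. Then $-1\in\mathcal M_{Cr}(-f)$ in $\mathbb R[x]$, where $C$ depends only on $a$ and $d$.*

*Proof.* Let $v=(1,\tau,\dots,\tau^{a-1})^T$. Reduce each polynomial that is squared in $\sigma_0$ or $\sigma_1$ modulo $\tau^a-T$. This gives

$$1+v^T\Gamma v\equiv0,\qquad\Gamma=W^T\Lambda W,$$

where $W$ is a matrix over $\mathbb R[x]$ with entries of degree at most $Cr$, and $\Lambda$ is diagonal with entries $1$ and $-f$. By the Cauchy–Binet formula, every principal minor of the $a\times a$ matrix $\Gamma$ lies in $\mathcal M_{Cr}(-f)$.

Now let $X$ be a symmetric $a\times a$ matrix of indeterminates, and $Y$ a further indeterminate. Let $r_0,\dots,r_{a-1}\in\mathbb R[X,Y]$ be the coefficients of the remainder of $1+v^TXv$ on division by $\tau^a-Y$. Consider the system

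$$Y\ge0,\qquad\text{all principal minors of }X\text{ are}\ge0,\qquad r_0=\dots=r_{a-1}=0.$$

It has no real solution, as one sees by putting $\tau=Y^{1/a}$. By the Krivine–Stengle Positivstellensatz [8, §4.4], $-1$ is congruent modulo $(r_0,\dots,r_{a-1})$ to a sum of terms, each a square times a product of factors taken from $Y$ and the principal minors. This identity depends only on $a$.

Substitute $X=\Gamma$ and $Y=T$. The $r_i$ become zero. The claim follows because $\mathcal M_t(-f)\cdot\mathcal M_{t'}(-f)\subseteq\mathcal M_{t+t'}(-f)$. $\square$

**4.4. The degree bound.** We can now put the pieces together.

THEOREM 4.4. *Let $p_1,\dots,p_m$ be concave polynomials of degree at most $d$ on $\mathbb R^n$, and let $t=t(n,d)$ be as in (1.4). The system $p_1\ge0,\dots,p_m\ge0$ has no solution if and only if*

$$-1\in\mathcal M_t(p_1,\dots,p_m).$$

*Proof.* Only the direction "only if" needs proof. Let $f$ be given by Lemma 2.2. It suffices to find an identity $-1=\sigma_0-\sigma_1f$ of the required degree, since $-\sigma_1f=\sum_i\bar y_i\sigma_1p_i$.

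After translating and scaling, $f=1+q$ with $q\ge0$ and $q(0)=0$. If $q(v)=0$, then $q$ vanishes on the segment $[0,v]$, and so on the line $\mathbb Rv$. By convexity, $q$ is then constant on every parallel line. Passing to a quotient space, we may assume (3.1), the case of constant $f$ being trivial.

Take seminorms $\nu_k$ from Theorem 3.2, or from Lemma 3.3 if $d=4$. On the space $\mathbb R\times\prod_{k=2}^d(\mathbb R^n/\ker\nu_k)$, which has dimension $N\le dn$, define the norm

$$\nu(z_0,z_2,\dots,z_d)=\Big(z_0^4+\sum_k\nu_k(z_k)^4\Big)^{1/4}.$$

If $d=4$, then $\nu^4$ is a polynomial. Thus $\beta:=\beta(\nu)$ is $O(n)$ for $d=4$, and $O(n\log(2n))$ in general. Put $D=d!$, $e=4D$ and

$$J(u)(x_0,x)=(x_0,\ u^{D/2}x,\ u^{D/3}x,\ \dots,\ u^{D/d}x),\qquad a_k=u^Dq_k(x).$$

Each $e/k$ is an even integer that is at least $4$. By (3.3) with $s=u^{-D}$,

$$\nu\big(J(u)(x_0,x)\big)^e\asymp x_0^e+\sum_ka_k^{e/k}\qquad(u\ne0).\tag{4.4}$$

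In particular $J(u)$ is injective for $u\ne0$.

By (3.2), there is $\delta=\delta(d)>0$ with $\sum_ka_k\ge4\delta\sum_k|a_k|$ for all real $u$ and $x$. Define

$$G(u,x)=\sum_ka_k+\delta\Big(1-2\sum_ka_k^2+\sum_ka_k^{e/k}\Big).$$

Since $2a_k^2\le4|a_k|+\frac12a_k^{e/k}$, we have $G\asymp1+\sum_ka_k^{e/k}$. By (4.4), the homogenization $F(u,x_0,x)=x_0^e\,G(u,x/x_0)$ satisfies the hypothesis of Proposition 4.2, with $e,w,K$ depending only on $d$. Taking $\ell_*=z_0$ and then $x_0=1$, we obtain

$$-u^{2j}=\sigma'-\sigma G,\tag{4.5}$$

with $\sigma,\sigma'\in\Sigma^2$ and all degrees $O(\beta)$.

We now tie $u$ to $x$. Let $T=\sum_kq_k^2$, and work modulo $u^{2D}T-1=\sum_ka_k^2-1$. Then

$$-G\equiv u^D(1-f)+\delta\sum_k\big(a_k^2-a_k^{e/k}\big),$$

$$a_k^2-a_k^{e/k}\equiv\Big(\sum_{i\ne k}a_i^2\Big)\big(a_k^2+a_k^4+\dots+a_k^{e/k-2}\big).$$

As $u^D$ is a square, (4.5) becomes

$$-u^{2j}\equiv\sigma_0-f\sigma_1\pmod{u^{2D}T-1},$$

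with sums of squares $\sigma_0,\sigma_1$ of degree $O(\beta)$. Substitute $u=1/\tau$ and multiply by $\tau^{2j+2DL}$, where the integer $L=O(\beta)$ is large enough to clear all denominators. This gives

$$-T^L\equiv\tilde\sigma_0-f\tilde\sigma_1\pmod{\tau^{2D}-T},\tag{4.6}$$

with sums of squares $\tilde\sigma_0,\tilde\sigma_1\in\mathbb R[x,\tau]$ of degree $O(\beta)$.

By Lagrange's identity, $dT-q^2\in\Sigma^2$. Hence

$$dT-1=(dT-q^2)+f^2-2f\in\Sigma^2-f\Sigma^2.$$

Multiplying by $\sum_{i<L}(dT)^i$ shows that $(dT)^L-1\in\mathcal M_{O(\beta)}(-f)$. Adding this to $d^L$ times (4.6) yields the hypothesis of Lemma 4.3, with $a=2D$ and $r=O(\beta)$. Therefore $-1\in\mathcal M_{O(\beta)}(-f)$. $\square$

COROLLARY 4.5. *Under Assumption 1, $\hat\rho_t=p_{\min}$ for all $t\ge t(n,d)$.*

*Proof.* For every $\lambda<p_{\min}$, Theorem 4.4 applies to $\lambda-p_0,p_1,\dots,p_m$. $\square$

COROLLARY 4.6. *Let $p$ be a nonnegative convex polynomial of degree at most $d$ on $\mathbb R^n$. Then $\sigma p\in\Sigma^2$ for some nonzero $\sigma\in\Sigma^2$ of degree at most $2t(n,d)$.*

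*Proof.* For $\epsilon>0$, Theorem 4.4 gives $\sigma_\epsilon\in\Sigma^2$ of degree at most $2t(n,d)$ with $\sigma_\epsilon(p+\epsilon)\in1+\Sigma^2$. In particular $\sigma_\epsilon\ne0$. Scale $\sigma_\epsilon$ so that its coefficient vector has norm one, and let $\sigma$ be a limit point as $\epsilon\to0$. By closedness, $\sigma$ and $\sigma p$ are sums of squares. $\square$

REMARK 4.1. Corollary 4.5 is false for $\rho_t$. If $p_0$ is a convex form that is not a sum of squares and $p_1=1-\|x\|^2$, then $\rho_t<p_{\min}$ for all $t$; see [16, Remark 3.2 and the proof of Theorem 4.2]. The multiplier that (1.3) allows in front of the objective is therefore essential.

REMARK 4.2. When $p_{\min}$ is finite, the supremum in (1.3) is not attained, by Theorem 2.1. If in addition there is a Slater point, the Farkas lemma gives a nonnegative convex Lagrangian $p_0-p_{\min}-\sum_i\bar y_ip_i$ with $\bar y\ge0$. Corollary 4.6 then provides a single identity that certifies the bound $p_{\min}$ itself.

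**5. Complexity results.** We now ask how far the bound (1.4) could be improved.

**5.1. Known lower bounds.** Grigoriev and Vorobjov [12] gave infeasible quadratic systems in $n$ variables all of whose refutations have degree $2^{\Omega(n)}$. Theorem 4.4 thus shows that convexity reduces the worst-case degree exponentially.

For Hilbert's 17th problem, Blekherman, Gouveia and Pfeiffer [6] found nonnegative quartics that need multipliers of degree $\Omega(n)$. We show that the same happens for strongly convex quartics, although these can be minimized approximately in polynomial time [25].

**5.2. A lower bound for convex quartics.** A *clause* is a tuple $(i,j,k,b)$, where $i,j,k\in\{1,\dots,n\}$ are distinct and $b=\pm1$.

THEOREM 5.1 (Grigoriev [11], Schoenebeck [23]). *For each $\mu\in\mathbb N$ there is $c_1>0$ with the following property. Draw $\mu n$ clauses independently and uniformly. With probability tending to one as $n\to\infty$, there is a linear functional $\mathcal L$ on the polynomials of degree at most $c_1n$ such that $\mathcal L(1)=1$, $\mathcal L$ is nonnegative on squares, and $\mathcal L$ vanishes on the multiples of each $x_i^2-1$ and of $x_ix_jx_k-b$ for each drawn clause.*

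As in [5], we hide a hard polynomial in a convex one. The separate treatment of large and small coordinates below is in the spirit of [10].

THEOREM 5.2. *There is $c_0>0$ such that, for all large $n$, some strongly convex quartic $f$ on $\mathbb R^n$ with $\min f=f(0)=1$ has the following properties.*

1. *If $0\ne\sigma\in\Sigma^2$ and $\sigma f\in\Sigma^2$, then $\deg\sigma>c_0n$. In particular, every refutation of $-f\ge0$ has degree greater than $c_0n$.*
2. *For problem (1.1) with $p_0=f$ and the single constraint $n-\|x\|^2\ge0$, one has $\rho_t\le\hat\rho_t\le-1$ whenever $t\le c_0n$, while $p_{\min}=1$.*

*Proof.* Let $M=540$, $\zeta=1/(18M^4)$ and $\mu=hM^4$, where $h$ is a large fixed integer. Draw $\mu n$ clauses, write $\operatorname{av}$ for the average over them, and put $\Theta(x,y,z)=\operatorname{av}(b\,x_iy_jz_k)$. We need two properties:

(a) $|\Theta|\le3/\sqrt\mu$ on $[-1,1]^{3n}$;

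(b) for each set $S$ of at most $\zeta n$ indices, at most $h|S|$ clauses have two or more indices in $S$.

By multilinearity and Hoeffding's inequality, (a) fails with probability at most $2\cdot8^n\exp(-9n/2)$. The probability that (b) fails for some set of size $s$, $1\le s\le\zeta n$, is at most

$$\binom ns\binom{\mu n}{hs}\Big(\frac{3s^2}{n^2}\Big)^{hs}\le\Big[\frac{3n}s\Big(\frac{9M^4s}n\Big)^h\Big]^s\le\big(27M^4\,2^{1-h}\big)^s.$$

For large $h$ these numbers sum to less than $1/2$. So for large $n$ we can fix clauses that satisfy (a), (b) and the conclusion of Theorem 5.1. Define

$$f(x)=\frac{\|x\|^2}n+\operatorname{av}\big(1+x_i^2+x_j^2+x_k^2\big)^2-18\,\Theta(x,x,x).$$

Then $f(0)=1$ and $\nabla f(0)=0$.

*Convexity.* Let $\|v\|^2=n$, and put

$$Q=1+\operatorname{av}\big[(1+x_i^2+x_j^2+x_k^2)(v_i^2+v_j^2+v_k^2)\big].$$

Differentiating twice gives

$$v^T\nabla^2f(x)v\ge2Q-36\big(\Theta(x,v,v)+\Theta(v,x,v)+\Theta(v,v,x)\big).$$

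We show that $|\Theta(x,v,v)|\le5Q/M=Q/108$. The other two terms are treated identically, so this gives $v^T\nabla^2f(x)v\ge Q\ge1$.

Let $S=\{j:v_j^2>1/\zeta\}$, so that $|S|\le\zeta n$, and let $B=M^2/\sqrt\zeta$. Divide the clauses into four classes.

- Clauses with $|x_i|>M$. Here $|x_iv_jv_k|\le x_i^2(v_j^2+v_k^2)/M$, so they contribute at most $Q/M$ in absolute value.
- Clauses with $|x_i|\le M$ and $|v_j|,|v_k|\le B$. Apply (a) to the vectors obtained by replacing the larger coordinates by zero. The contribution is at most $3MB^2/\sqrt\mu$, which is at most $1/M$ for large $h$.
- Clauses with $|x_i|\le M$ in which one of $|v_j|,|v_k|$ exceeds $B$ and the other index is not in $S$. Here $|x_iv_jv_k|\le(v_j^2+v_k^2)/M$, so they contribute at most $Q/M$.
- The remaining clauses, for which $|x_i|\le M$ and $j,k\in S$. View them as edges $\{j,k\}$ of a multigraph on $S$. By (b), every nonempty induced subgraph has a vertex of degree at most $2h$. Removing such vertices one at a time, we assign each edge to an endpoint so that no vertex receives more than $2h$ edges. For an edge assigned to $j$, use $|x_iv_jv_k|\le\frac12M^3v_j^2+\frac1{2M}v_k^2$. The total contribution is at most $hM^3/\mu+Q/M\le2Q/M$.

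The four bounds add up to at most $5Q/M$. Hence $f$ is strongly convex, with minimum $1$.

*The degree bounds.* The relations $x_i^2=1$ and $x_ix_jx_k=b$ reduce $f$ to $1+16-18=-1$. Thus $\mathcal L(\omega f)=-\mathcal L(\omega)$ for every polynomial $\omega$ of degree at most $c_1n-4$. It follows that $\mathcal L\ge0$ on $\mathcal M_t(\lambda-f,\,n-\|x\|^2)$ whenever $\lambda\ge-1$ and $2t\le c_1n$. This proves part 2, with $c_0=c_1/2$.

For part 1, suppose that $\sigma$ and $\sigma f$ are sums of squares and $\deg\sigma\le c_1n-8$. Write $\sigma_a(x)=\sigma(x+a)$ and $f_a(x)=f(x+a)$. For $|\gamma|\le4$, the inequalities $\mathcal L(\sigma_a(1\pm x^\gamma)^2)\ge0$ give $|\mathcal L(\sigma_ax^\gamma)|\le\mathcal L(\sigma_a)$. For $a$ near $0$, the absolute values of the coefficients of $f_a-f$ sum to at most $1/2$. Hence

$$0\le\mathcal L(\sigma_af_a)\le-\tfrac12\mathcal L(\sigma_a)\le0.$$

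So the polynomial $a\mapsto\mathcal L(\sigma_a)$ vanishes near $0$, and hence identically. If $\sigma$ were nonzero, this polynomial would have the same leading form as $\sigma$, because $\mathcal L(1)=1$. Therefore $\sigma=0$. $\square$

**5.3. The size of the exact relaxation.** The semidefinite programs in (1.3) have $m+2$ matrix variables of order at most $\binom{n+t}n\le(3+3t/n)^n$. At $t=t(n,d)$ this order is $2^{O(n)}$ for $d=4$, and $2^{O(n\log\log n)}$ for each fixed larger $d$. By Theorem 5.2, matrices of order $2^{\Omega(n)}$ are needed in both (1.2) and (1.3), even for problems that meet all the hypotheses of the finite convergence theorem in [16]. These statements concern dimensions only, and we make no claim about the bit size of the certificates.

**6. Conclusion and summary.** For the hierarchy (1.2), convexity gives no bound on the order of exactness [16]. We have shown that its refutation form (1.3) behaves differently. For fixed $d$ it is exact on every convex problem at order $O(n\log n)$, whatever the coefficients and the number of constraints (Corollary 4.5). For convex quartics, the worst-case degree is $\Theta(n)$ in this hierarchy, in the Positivstellensatz and in Hilbert's 17th problem (Theorems 4.4 and 5.2, Corollary 4.6).

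We leave two questions open. The first is whether the factor $\log n$ is needed when $d\ge6$. It enters only through Lemma 3.4. The second is how the optimal degree depends on $d$, and in particular whether it is polynomial in $n$ and $d$ jointly.

## REFERENCES

[1] A. A. Ahmadi, E. de Klerk, and G. Hall. Polynomial norms. *SIAM J. Optim.*, **29**:399–422, 2019.

[2] S. Artstein-Avidan, A. Giannopoulos, and V. D. Milman. *Asymptotic Geometric Analysis, Part I*. AMS, 2015.

[3] A. Barvinok. Approximating a norm by a polynomial. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807, Springer, 20–26, 2003.

[4] E. G. Belousov and D. Klatte. A Frank–Wolfe type theorem for convex polynomial programs. *Comput. Optim. Appl.*, **22**:37–48, 2002.

[5] G. Blekherman. Convex forms that are not sums of squares. arXiv:0910.0656, 2009.

[6] G. Blekherman, J. Gouveia, and J. Pfeiffer. Sums of squares on the hypercube. *Math. Z.*, **284**:41–54, 2016.

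[7] A. T. Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.

[8] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[9] K. Fang and H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. *Math. Program.*, **190**:331–360, 2021.

[10] J. Friedman, J. Kahn, and E. Szemerédi. On the second eigenvalue in random regular graphs. In *Proc. 21st STOC*, 587–598, 1989.

[11] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.*, **259**:613–622, 2001.

[12] D. Grigoriev and N. Vorobjov. Complexity of Null- and Positivstellensatz proofs. *Ann. Pure Appl. Logic*, **113**:153–160, 2002.

[13] A. Hurwitz. Über den Vergleich des arithmetischen und des geometrischen Mittels. *J. Reine Angew. Math.*, **108**:266–268, 1891.

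[14] V. Jeyakumar, T. S. Pham, and G. Li. Convergence of the Lasserre hierarchy of SDP relaxations for convex polynomial programs without compactness. *Oper. Res. Lett.*, **42**:34–40, 2014.

[15] I. Klep, V. Magron, and M. Schötz. The effective Lasserre's perturbative Positivstellensatz. arXiv:2603.13954, 2026.

[16] E. de Klerk and M. Laurent. On the Lasserre hierarchy of semidefinite programming relaxations of convex polynomial optimization problems. *SIAM J. Optim.*, **21**:824–832, 2011.

[17] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.*, **11**:796–817, 2001.

[18] J. B. Lasserre. Convexity in semialgebraic geometry and polynomial optimization. *SIAM J. Optim.*, **19**:1995–2014, 2009.

[19] J. B. Lasserre and T. Netzer. SOS approximations of nonnegative polynomials via simple high degree perturbations. *Math. Z.*, **256**:99–112, 2007.

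[20] H. Lombardi, D. Perrucci, and M.-F. Roy. An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem. *Mem. Amer. Math. Soc.*, **263**(1277), 2020.

[21] P. A. Parrilo. Semidefinite programming relaxations for semialgebraic problems. *Math. Program.*, **96**:293–320, 2003.

[22] B. Reznick. Uniform denominators in Hilbert's seventeenth problem. *Math. Z.*, **220**:75–97, 1995.

[23] G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. In *Proc. 49th FOCS*, 593–602, 2008.

[24] H. Schulz. Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms. *Indiana Univ. Math. J.*, **40**:1267–1275, 1991.

[25] L. Slot, D. Steurer, and M. Wiedmer. Hesse's redemption: efficient convex polynomial programming. arXiv:2511.03440, 2025.
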